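# When to Call the Physician: A Short Proof of a Structure Theorem for Telehealth Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the two-stage clearing system of Lu, Lewis and Pender (2026a), in which a nurse practitioner triages a patient and then treats that patient either alone or together with a remote physician. As in their analysis, service times are exponential, holding costs are positive and linear, and no referral is mandatory. Their main theorem assumes that a collaborative service is cheaper than an independent one and identifies optimal actions in several regimes. We give a shorter, self-contained proof of the whole theorem, based on two linear identities for the marginal costs of the treatment options. Four of the five statements follow from inductions of a few lines each. The fifth, for which the original argument compares only mean delays and mean costs, follows from one further induction.

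## 1 Introduction

In a retail clinic equipped for telemedicine, a nurse practitioner (NP) can ask a general physician (GP) to join a visit remotely. The patient may benefit, but if every GP is busy then the NP waits too, and so do the patients who have not yet been seen. Lu, Lewis and Pender (2026a), hereafter LLP, model this trade-off as a Markov decision process whose goal is to clear a backlog at least expected cost. Their Theorem 2.1 gives conditions under which the NP should or should not call a GP.

Their proof rests on a four-part lemma containing ten inequalities, and most of its inductions treat empty and nonempty waiting rooms separately. We replace that lemma using three steps.

1. All upstream patients are counted together, whether waiting or in triage. This removes the boundary cases.
2. Each patient's expected downstream cost is charged at the moment of routing. The downstream holding costs then enter only through the decision.
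3. Before subtracting the optimality equations of two neighboring states, we rescale one so that the two triage rates agree. The marginal cost of an upstream patient, which LLP must estimate, then never appears.

Section 1.1 records practical consequences and Section 1.2 discusses earlier work. Section 2 describes the model, with the theorem in Section 2.1 and three supporting propositions in Section 2.2. Section 3 concludes. Appendix A proves the propositions without using any result of LLP.

### 1.1 Managerial insights

The recommendations themselves are due to LLP. Within their model, the proof adds two points.

- **An explicit backlog level.** When independent care is faster, its advantage grows at least linearly in the backlog. Inequality (2.3) gives a closed-form backlog beyond which collaboration is unnecessary.
- **A safe local test.** Suppose that joining the GP queue would save the current patient neither expected time nor expected cost. Then joining cannot help the clinic, even after all effects on later patients are counted.

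### 1.2 Literature review

The closest work is LLP, from which we take the model, the theorem and the induction on the number of remaining services. Our identity (A.5) is a form of their thinning identity. As they report, Lu, Pender and Lewis (2026) treat two NPs and one GP, and Lu, Lewis and Pender (2026b) treat a single-stage system.

Propagating inequalities through an optimality equation is standard, as is bounding a difference of minima by reusing a minimizer; see Koole (2006). Separating a customer's own cost from the cost imposed on others goes back to the admission-control work of Naor (1969) and Lippman and Stidham (1977). In closed systems, individual and system incentives can be related in less familiar ways (Hassin and Wang, 2022).

This issue arises in Statement 3(b) below. LLP compare the current patient's mean cost and mean sojourn time under the two actions, and infer the ordering of the total costs. That inference needs a further argument. The two sojourn times have different distributions, and an NP who returns to triage earlier can increase the cost of later patients (see the example in Appendix A.1). Our proof of 3(b) supplies this argument, and it is the only part that is longer than its counterpart in LLP.

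## 2 Model Description and Main Results

There are $C\ge1$ NPs and $G\ge 1$ GPs ($C^p$ and $C^G$ in LLP), and no arrivals. A free NP immediately takes a waiting patient, if there is one, into triage at Station 0. After triage the pair is routed either to Station 1, where independent service starts at once, or to Station 2, a first-come-first-served queue for the GPs. The NP is released when this second service ends. At Station $m$, service times are exponential with rate $\mu_m>0$, and each patient present costs $h_m>0$ per unit time. All service times are independent and services are non-preemptive.

A state $(i,j,k,\ell)$ lists the numbers of patients waiting for triage, in triage, at Station 1 and at Station 2. Let $v$ be the least expected cost of emptying the system. With $n=i+j$ we have $j=\min\{n,C-k-\ell\}$, so we may also write the state as $x=(n,k,\ell)$, where $k+\ell\le C$. Put

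$$\tau(x)=\mu_0\min\{n,C-k-\ell\},\qquad \sigma_\ell=\mu_2\min\{\ell,G\},\qquad \epsilon_\ell=\sigma_{\ell+1}-\sigma_\ell=\mu_2\,\mathbb I\{\ell<G\}.$$

Let $e_1=(0,1,0)$ and $e_2=(0,0,1)$. A triage completion leads to $x^1=(n-1,k+1,\ell)$ or to $x^2=(n-1,k,\ell+1)$. The optimality equations of LLP become $v(0)=0$ and

$$\begin{aligned}(\tau(x)+k\mu_1+\sigma_\ell)\,v(x)={}&nh_0+kh_1+\ell h_2+\tau(x)\min\{v(x^1),v(x^2)\}\\&+k\mu_1v(x-e_1)+\sigma_\ell\, v(x-e_2).\end{aligned}\tag{2.1}$$

Throughout, a term with coefficient zero is omitted. Every transition lowers $2n+k+\ell$ by one, so (2.1) determines $v$.

A *decision state* is one with $j\ge1$. For such a state define

$$D(i,j,k,\ell)=v(i,j-1,k+1,\ell)-v(i,j-1,k,\ell+1).\tag{2.2}$$

The policy $\pi^*$ that collaborates exactly when $D>0$ is optimal. Let $b=h_1/\mu_1-h_2/\mu_2$.

**Assumption 2.1.** $b>0$.

*Scope.* LLP also describe a probability $p$ that a patient must see a GP. They set $p=0$ before defining $v$ and stating their theorem, and so do we. This restriction cannot be dropped. Take $C=2$, $G=1$, unit rates, $h_2=1$ and $1<h_1<1+p/2$. For an optional referral at $(0,2,0,0)$, upstream costs do not depend on the action. The two patients' expected downstream cost is $h_1+1$ under independent care and at least $2+p/2$ under collaboration. Thus Statement 2(a) below would fail for $p>0$.

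### 2.1 Main results

**Theorem 2.1** (LLP, Theorem 2.1). *Under Assumption 2.1, the following hold at decision states $(i,j,k,\ell)$.*

1. *If $\mu_1>\mu_2$, there is a finite $N$ such that $\pi^*$ does not collaborate when $i\ge N$.*
2. *Let $\mu_1=\mu_2$.*
   - *(a) If $\ell<G$, then $\pi^*$ collaborates.*
   - *(b) If $\ell\ge G$, there is a finite $N$ such that $\pi^*$ does not collaborate when $i\ge N$.*
3. *Let $\mu_1<\mu_2$.*
   - *(a) If $\ell<G$, then $\pi^*$ collaborates.*
   - *(b) If $\ell\ge G$, $\frac1{\mu_1}\le\frac{\ell+1}{G\mu_2}$ and $\frac{h_1}{\mu_1}\le\frac{\ell+1}{G}\frac{h_2}{\mu_2}$, then $\pi^*$ does not collaborate.*

*Proof.* In Statements 1 and 2(b) we have $\mu_1>\epsilon_\ell$, so the bound in Proposition 2.2 is nonpositive for all large $i$. Proposition 2.3 gives 2(a) and 3(a), and Proposition 2.4 gives 3(b). ∎

### 2.2 Supporting results

Each proposition concerns an arbitrary decision state. Let $R=C\max\{\mu_0,\mu_1,\mu_2\}$, which bounds the total service rate in every state.

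**Proposition 2.2.** *If $\mu_1\ge\mu_2$, then*

$$D(i,j,k,\ell)\le b-\frac{(\mu_1-\epsilon_\ell)\,h_0}{CR^2}\;i.\tag{2.3}$$

**Proposition 2.3.** *If $b>0$, $\mu_1\le\mu_2$ and $\ell<G$, then $D(i,j,k,\ell)>0$.*

**Proposition 2.4.** *If $\mu_1<\mu_2$ and $\ell$ satisfies the three conditions in Statement 3(b), then $D(i,j,k,\ell)\le0$.*

Proposition 2.2 does not require Assumption 2.1. For $b\le0$ it also gives Theorem 2.2 of LLP, that never collaborating is optimal when $\mu_1\ge\mu_2$.

## 3 Conclusion

Once the triage rates of neighboring states are matched, the marginal costs of the two treatment options can be bounded in terms of each other. This proves the structure theorem of LLP in full, with an explicit threshold. We do not address whether the optimal action is monotone in the backlog below that threshold.

## A Appendix

Dividing all rates by $\mu_1$ preserves every hypothesis and multiplies both sides of (2.3) by $\mu_1$. We therefore take $\mu_1=1$.

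### A.1 Preliminaries for supporting results

The expected downstream cost of a patient routed to Station 1, or to Station 2 behind $\ell$ others, is respectively

$$f_1=h_1,\qquad f_2(\ell)=\frac{(\ell+1)h_2}{\sigma_{\ell+1}}=\max\Big\{1,\frac{\ell+1}G\Big\}\frac{h_2}{\mu_2}.$$

Thus $f_2$ is nondecreasing, and $f_1-f_2(\ell)\le b$ with equality for $\ell<G$. Subtract these costs from $v$ by setting

$$W(x)=v(x)-kf_1-\sum_{m=0}^{\ell-1}f_2(m).$$

Call $x$ *open* if $k+\ell<C$. For open $x$ let

$$A(x)=W(x+e_1)-W(x),\qquad B(x)=W(x+e_2)-W(x),\qquad \Delta(x)=A(x)-B(x).$$

Then (2.2) and (2.1) read

$$D(i,j,k,\ell)=f_1-f_2(\ell)+\Delta(i+j-1,k,\ell),\tag{A.1}$$

$$\tau(x)\,[W(x)-T(x)]+kA(x-e_1)+\sigma_\ell B(x-e_2)=nh_0,\tag{A.2}$$

where $T(x)=\min\{f_1+W(x^1),\ f_2(\ell)+W(x^2)\}$.

*Example.* Let $C=2$, $G=1$, $\mu_0=1$, $\mu_2=2$ and $h_1=h_2=1$, so that $\ell=1$ satisfies the conditions of 3(b). Equation (A.2) gives $A(1,0,1)=h_0/3-1/9$. For $h_0<1/3$, keeping an NP away from triage therefore lowers the cost of the remaining patient.

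Fix an open $x=(n,k,\ell)$ and suppress it as an argument. Put

$$q=\frac{\mathbb I\{n+k+\ell\ge C\}}{C-k-\ell}\in[0,1],\qquad \lambda=\tau(x+e_1)=\tau(x+e_2)=(1-q)\,\tau(x).$$

A subscript on $A$, $B$ or $\Delta$ names the station at which a service has just ended:

$$A_1=A(x-e_1),\qquad A_2=A(x-e_2),\qquad A_0=T(x+e_1)-T(x),$$

$$B_1=B(x-e_1),\qquad B_2=B(x-e_2),\qquad B_0=T(x+e_2)-T(x),$$

and $\Delta_m=A_m-B_m$.

**Lemma A.1.** *At every open state,*

$$(\lambda+k+1+\sigma_\ell)A=qnh_0+\lambda A_0+(1-q)kA_1+\sigma_\ell(A_2-qB_2),\tag{A.3}$$

$$(\lambda+k+\sigma_{\ell+1})B=qnh_0+\lambda B_0+k(B_1-qA_1)+(1-q)\sigma_\ell B_2,\tag{A.4}$$

$$(\lambda+k+1+\sigma_\ell)\Delta=\lambda\Delta_0+k\Delta_1+\sigma_\ell\Delta_2+(\epsilon_\ell-1)B.\tag{A.5}$$

*If $\lambda>0$, then $x^1$ and $x^2$ are open. If moreover option $a\in\{1,2\}$ attains the minimum in $T(x)$, then*

$$A_0\le A(x^a),\qquad B_0\ge\min\{B(x^1),B(x^2)\},\qquad \Delta_0\le\max\{\Delta(x^1),\Delta(x^2)\}.\tag{A.6}$$

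*Proof.* From (A.2) at $x+e_1$ subtract $1-q$ times (A.2) at $x$, and use $B(x+e_1-e_2)=B_2+A-A_2$. This gives (A.3). The same step at $x+e_2$, with $A(x+e_2-e_1)=A_1+B-B_1$, gives (A.4). Their difference is (A.5).

For (A.6), evaluate both minima at a common option. Use the minimizer of $T(x)$ for $A_0$. Use the minimizer of $T(x+e_2)$ for $B_0$ and $\Delta_0$, together with $f_2(\ell+1)\ge f_2(\ell)$. ∎

All inductions below are strong inductions on $2n+k+\ell$ over open states. No separate base case is needed, because at $x=0$ every term involving another state has coefficient zero.

**Lemma A.2.** *At every open state, $B\ge0$ and $A\le nh_0/(k+1)$.*

*Proof.* By induction and (A.6), we have $B_0,B_1,B_2\ge0$, $kA_1\le nh_0$ and $A_0,A_2\le nh_0/(k+1)$. Hence the right side of (A.4) is at least $q(nh_0-kA_1)\ge0$. The right side of (A.3) is at most

$$nh_0+(\lambda+\sigma_\ell)\frac{nh_0}{k+1}=(\lambda+k+1+\sigma_\ell)\frac{nh_0}{k+1}.\qquad∎$$

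The next lemma is needed only for Proposition 2.4. Consider the clinic when nobody collaborates. For $0\le y<C$, start it with $n$ patients upstream and $y+1$ NPs at Station 1, and mark one of these NPs. Let $g(n,y)$ be $h_0$ times the expected number of waiting patients whom the marked NP takes into triage. At the open state $x$, put $y=k+\ell$ and

$$g=g(n,y),\qquad g'=g(n-1,y+1),\qquad g''=g(n,y-1).$$

We use $g'$ only when $\lambda>0$, and $g''$ only when $y>0$.

**Lemma A.3.** *We have $0\le g'\le g$ and $0\le g''\le g$. Moreover, with $Z=g-(1-q)g''\ge qg''$,*

$$qnh_0=g+\lambda(g-g')+(k+\ell)Z.\tag{A.7}$$

*Proof.* If $n+y<C$, nobody is waiting and $q=g=g'=g''=0$. Otherwise let $s=C-y=1/q$. Then $s-1$ NPs are in triage and $n-s+1$ patients are waiting.

Give each NP her own infinite sequence of alternating service times. The waiting patients are taken at the $n-s+1$ earliest Station 1 completions in these sequences. Deleting the current service of an unmarked NP moves all her completions earlier, so it cannot increase the marked NP's count. Deleting a triage service produces the clinic defining $g'$, and deleting a Station 1 service produces the clinic defining $g''$. This proves the inequalities.

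Now condition on the first completion. If it belongs to the marked NP, she takes one patient and becomes one of $s$ NPs in triage, with $n-s$ patients still waiting. Each of the $y$ NPs at Station 1 takes $g''/h_0$ of these on average. By symmetry among the NPs in triage, the marked NP's expected total is

$$1+\frac{n-s-yg''/h_0}{s}=q\,(n-yg''/h_0).$$

Therefore $(\lambda+y+1)g=\lambda g'+yg''+q(nh_0-yg'')$, which is (A.7). ∎

### A.2 Proofs of supporting results

**Proof of Proposition 2.2.** Here $\epsilon_\ell\le1$, and $B\ge0$ by Lemma A.2. So (A.5) and (A.6) give $\Delta\le0$ at every open state, by induction. In particular $A_1\le B_1$, and hence $B_1-qA_1\ge0$. Equations (A.4) and (A.5) now yield

$$B\ge\frac{qnh_0}{R},\qquad \Delta\le-\frac{(1-\epsilon_\ell)B}{R}\le-\frac{(1-\epsilon_\ell)\,qnh_0}{R^2}.$$

Take $x=(i+j-1,k,\ell)$. If $i\ge1$, then $q=1/j$ and $n\ge i$. Thus $qn\ge i/C$, which also holds trivially for $i=0$. Substituting in (A.1) gives (2.3). ∎

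**Proof of Proposition 2.3.** By (A.1), it suffices to show that $\Delta>-b$ at open states with $\ell<G$. We use induction. If $\lambda>0$, then $T(x+e_2)\le f_1+W(x^1+e_2)$ and $x^1+e_2=x^2+e_1$, so

$$\Delta_0\ge\min\{\Delta(x^1),\ f_2(\ell)-f_1\}=-b.$$

Also $\Delta_1,\Delta_2>-b$, and $(\epsilon_\ell-1)B=(\mu_2-1)B\ge0$ by Lemma A.2. Hence (A.5) gives $(\lambda+k+1+\sigma_\ell)\Delta\ge-(\lambda+k+\sigma_\ell)b$. Since $b>0$, we get $\Delta>-b$. ∎

**Proof of Proposition 2.4.** Let $L-1$ be the value of $\ell$ in the statement, and put $r=G\mu_2$. The hypotheses say that $L\ge r>G$ and $f_1\le f_2(L-1)$. From now on $\ell$ is arbitrary. Define

$$\kappa=\frac Lr\ge1,\qquad w_\ell=\frac{(L-\max\{\ell+1,G\})^+}{r}\quad(\ell\ge-1),\qquad u_\ell=\ell-\sigma_\ell(1-w_{\ell-1})\quad(\ell\ge0).$$

The sequence $w$ is nonnegative and nonincreasing, with $w_{L-1}=0$ and $w_\ell=\kappa-1/\mu_2$ for $\ell<G$. Substituting separately for $\ell\le G$ and $\ell\ge G$ shows that

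$$u_\ell=(\kappa-1)\sigma_\ell+(\ell-L)^+.\tag{A.8}$$

In particular, $u$ is nonnegative and nondecreasing. We prove by induction that at every open state

$$A\le\kappa g\ \text{ if }\ell<L,\qquad B\ge(1-w_\ell)g,\qquad \Delta\le w_\ell\, g.\tag{A.9}$$

At $\ell=L-1$ the last bound gives $\Delta\le0$, and the proposition then follows from (A.1).

*Step 1: the bound on $A$.* Let $\ell<L$. We first check that $A_0\le\kappa g'$ when $\lambda>0$. If $\ell<L-1$, this follows from (A.6), since the induction hypothesis for $A$ applies at both $x^1$ and $x^2$. If $\ell=L-1$, induction gives $f_1-f_2(\ell)+\Delta(n-1,k,\ell)\le0$. Option 1 then attains $T(x)$, so only $x^1$ is needed.

Induction also gives $A_1\le\kappa g''$ and

$$A_2-qB_2=(1-q)A_2+q\Delta_2\le(1-q)\kappa g''+w_{\ell-1}Z.$$

Insert these bounds and (A.7) into (A.3) to obtain

$$(\lambda+k+1+\sigma_\ell)(\kappa g-A)\ge(\kappa-1)\big[g+\lambda(g-g')+kZ\big]+\big[(\kappa-1)\sigma_\ell-u_\ell\big]Z.$$

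The first term is nonnegative by Lemma A.3, and the second is zero by (A.8).

*Step 2: the bound on $B$.* Induction and (A.6) give $B_0\ge(1-w_\ell)g'$, $\sigma_\ell B_2\ge(\ell-u_\ell)g''$ and

$$B_1-qA_1=(1-q)B_1-q\Delta_1\ge(1-q-w_\ell)g''.$$

Insert these bounds and (A.7) into (A.4). Since $\sigma_{\ell+1}(1-w_\ell)=\ell+1-u_{\ell+1}$, we obtain

$$(\lambda+k+\sigma_{\ell+1})\big[B-(1-w_\ell)g\big]\ge w_\ell\big[\lambda(g-g')+k(g-g'')\big]+u_{\ell+1}g-(1-q)u_\ell g''.$$

The right side is nonnegative by Lemma A.3 and $0\le u_\ell\le u_{\ell+1}$.

*Step 3: the bound on $\Delta$.* Induction, (A.6) and Lemma A.3 give

$$\lambda\Delta_0+k\Delta_1+\sigma_\ell\Delta_2\le\big[(\lambda+k)w_\ell+\sigma_\ell w_{\ell-1}\big]g.$$

If $\ell\ge G$, then $\epsilon_\ell=0$ and $\sigma_\ell w_{\ell-1}\le\sigma_\ell w_\ell+1$. By (A.5) and Step 2,

$$(\lambda+k+1+\sigma_\ell)\Delta\le(\lambda+k+\sigma_\ell)w_\ell g+g-B\le(\lambda+k+1+\sigma_\ell)w_\ell g.$$

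If $\ell<G$, then $\epsilon_\ell=\mu_2$, $w_{\ell-1}=w_\ell$ and $(\mu_2-1)\kappa\le\mu_2\kappa-1=\mu_2w_\ell$. Write $B=A-\Delta$ in (A.5) and apply Step 1:

$$(\lambda+k+\mu_2+\sigma_\ell)\Delta\le(\lambda+k+\sigma_\ell)w_\ell g+(\mu_2-1)\kappa g\le(\lambda+k+\mu_2+\sigma_\ell)w_\ell g.$$

In both cases $\Delta\le w_\ell g$, which completes the proof of (A.9). ∎
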